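# Repeated median filtering and the limits of $\mathrm{FDR}_L$ for imaging data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathrm{FDR}_L$ procedure of Zhang, Fan and Yu passes an image of $p$-values once through a median filter. When the likelihood ratio is bounded, this lowers, but does not remove, the control level $\alpha_\infty$ below which no positive fraction of the signal is detected. This paper asks what is gained by filtering again. For a window of $k$ points and $T$ passes in dimension $d\le3$, we show that $\alpha_\infty$ is exponentially small in
$$k\,\min(\sqrt T,\,k)^{d-1},$$
with bounds on the exponent that match up to constants, uniformly in $k$ and $T$. Repetition thus raises the exponent from order $k$ to order $k^d$, and its order stops growing after about $k^2$ passes. No sequence of self-dual, edge-preserving stack filters with the same window detects a fixed fraction of the signal with an exponent of larger order. For windows of arbitrary shape, under a mild tail condition, repetition drives $\alpha_\infty$ to zero exactly when no recentering of the window preserves straight edges. The main tool is a sharp estimate of the smallest set of pixels that survives $T$ passes.

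*Key words:* Critical level, edge preservation, false discovery rate, geometry of numbers, majority vote, median filtering.

## 1. Introduction

In brain imaging and similar applications, one hypothesis is tested at each point of a large grid, and the false null hypotheses form contiguous regions. The false discovery rate (FDR) of Benjamini and Hochberg (1995) is a standard error criterion for such data. Chi (2007) showed that, when the likelihood ratio is bounded, their procedure has a positive critical level below which its power vanishes. Spatial information can improve power, and has been used in different ways by Tansey et al. (2018), Cai, Sun and Xia (2022) and Deng, He and Zhang (2022), among others.

Zhang, Fan and Yu (2011), hereafter ZFY, studied the effect of spatial information on the critical level itself. They denoted this level by $\alpha_\infty$ and called its positivity the *lack of identification phenomenon* (LIP). Their $\mathrm{FDR}_L$ procedure replaces each $p$-value by the median of $k$ neighboring ones. They proved that this reduces $\alpha_\infty$ under mild conditions, but leaves it positive when the likelihood ratio is bounded.

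Since Tukey (1977), median filters have commonly been applied repeatedly. After $T$ passes, a filtered value depends on an order of $kT^d$ observations. It is therefore natural to ask whether repetition eventually removes the LIP, and how much each pass contributes.

The available results on repeated medians do not answer these questions. Arias-Castro and Donoho (2009) analyzed the mean squared error of two passes. Döhler (1989) constructed finite shapes that a planar median filter leaves unchanged. Closest to our work, Gärtner and Zehmakan (2017) showed that the smallest sets surviving indefinitely have 4 points for the five-point window and 12 points for the $3\times3$ window; Zehmakan (2019) treated related nearest-neighbor rules in higher dimensions. For large windows, the repeated median is a lattice version of the curvature flow scheme of Merriman, Bence and Osher (1994). Lattice effects in such schemes were analyzed by Misiats and Yip (2014) and studied numerically by Bagnoli and Mencarelli (2026). To our knowledge, neither the null tail of the repeated median nor the size of the smallest surviving set has been determined as a function of $k$ and $T$.

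This paper determines the order of both. The results fall into three parts.

- The first part gives conditions for the LIP. Edge-preserving filters with a fixed window never remove it, however often they are applied (Theorem 4.1). For medians, edge preservation is the only obstruction (Theorem 4.2).
- The second part gives the rate. For $d\le 3$, the smallest set surviving $T$ passes has size of order $k\min(\sqrt T,k)^{d-1}$ (Theorem 4.3). The same quantity governs $\alpha_\infty$ and the sensitivity of the procedure (Theorem 4.4).
- The third part shows that other edge-preserving filters cannot improve on this order (Theorem 4.5).

Section 2 reviews the $\mathrm{FDR}_L$ procedure, and Section 3 describes its repeated version. Section 4 states the results and works out an example. Section 5 discusses their implications and limitations. The technical conditions and all proofs are in the Appendix.

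## 2. $\mathrm{FDR}_L$ and lack of identification phenomenon

### 2.1. The $\mathrm{FDR}_L$ procedure

Let $\mathcal V\subset\mathbb Z^d$ be a grid of $n$ points, divided into null sites $\mathcal V_0$ and signal sites $\mathcal V_1$ with limiting proportions $\pi_0$ and $\pi_1$. The $p$-values $p(v)$ are uniform on $\mathcal V_0$ and have distribution function $G$ on $\mathcal V_1$. Outside $\mathcal V$ we set $p(v)=1$.

A filter turns these into values $p^*(v)$. Let $H$ be the distribution function of $p^*(v)$ when all inputs are independent and uniform, and let $R^*(t)$ be the number of $v\in\mathcal V$ with $p^*(v)\le t$. Extending Storey, Taylor and Siegmund (2004), ZFY use
$$
\widehat{\mathrm{FDR}}_L(t)=\frac{\{n-R^*(\lambda)\}\,\widehat H(t)}{\{R^*(t)\vee1\}\{1-\widehat H(\lambda)\}},
\qquad
\hat t=\sup\{t\in[0,1]:\widehat{\mathrm{FDR}}_L(t)\le\alpha\},
$$
and reject where $p^*(v)\le\hat t$. Here $\lambda\le1/2$ is a tuning constant, and $\widehat H$ is either $H$ itself or a consistent estimate of it. The *sensitivity* is the fraction of $\mathcal V_1$ that is rejected. The false discovery proportion (FDP) is the fraction of rejections that lie in $\mathcal V_0$.

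### 2.2. Measure of the lack of identification phenomenon

For the filters considered below, $\widehat{\mathrm{FDR}}_L(t)$ converges to
$$
\widehat{\mathrm{FDR}}{}_L^\infty(t)=\frac{\pi_\lambda H(t)}{\pi_0H(t)+\pi_1H(G(t))},
\qquad
\pi_\lambda=\pi_0+\pi_1\frac{1-H(G(\lambda))}{1-H(\lambda)}. \tag{2.1}
$$
Following ZFY, define $\alpha_\infty=\inf_{0<t\le1}\widehat{\mathrm{FDR}}{}_L^\infty(t)$. If $\alpha<\alpha_\infty$, the sensitivity tends to zero (see Appendix C).

Our filters satisfy $H(1/2)=1/2$, so that $\pi_0\le\pi_\lambda\le2$. Hence
$$
\frac{\pi_0}{\Lambda}\le\alpha_\infty\le\frac{2}{\pi_1\Lambda},
\qquad\text{where }\ \Lambda=\sup_{0<t\le1}\frac{H(G(t))}{H(t)}\ge1. \tag{2.2}
$$
Without filtering, $\Lambda$ equals $M=\sup_{0<t\le 1}G(t)/t$, and the LIP occurs when $M<\infty$.

## 3. Repeated filtering of $p$-values

The repeated procedure has three steps.

**Step 1.** Choose a finite window $N\subset\mathbb Z^d$ of odd size $k$, and filters $\Phi_1,\dots,\Phi_T$ with this window.

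**Step 2.** Compute $p^*=\Psi p$, where $\Psi=\Phi_T\circ\cdots\circ\Phi_1$.

**Step 3.** Threshold $p^*$ as in Section 2.1, using the null distribution $H$ of $\Psi$.

### 3.1. Choice of window and choice of filter

Write $|A|$ for cardinality, $\|x\|$ for the Euclidean norm, and $B(r)$ for the closed ball of radius $r$ about the origin. Fix $\kappa\ge1$. A window is *regular* if $N=-N$ and
$$B(m)\cap\mathbb Z^d\subseteq N\subseteq B(\kappa m)\quad\text{for some }m\ge1.$$
Then $k$ is of order $m^d$. Balls, cubes and the five- and seven-point crosses used by ZFY are regular with $\kappa=\sqrt d$.

A *stack filter* [Wendt, Coyle and Gallagher (1986)] has the form
$$(\Phi p)(v)=\min_{F\in\mathcal F}\max_{u\in F}p(v+u),$$
where $\mathcal F$ is a nonempty family of nonempty subsets of $N$. It acts on sets $A\subseteq\mathbb Z^d$ by
$$\Phi A=\{v:v+F\subseteq A\text{ for some }F\in\mathcal F\},$$
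and $\{\Phi p\le t\}=\Phi\{p\le t\}$. This action is monotone and commutes with translations. The median filter $\mathcal M$ corresponds to the family of all subsets of size $(k+1)/2$.

Throughout, a *filter* means a stack filter that is self-dual, that is, $\Phi(A^c)=(\Phi A)^c$. Self-duality gives the symmetry $H(1-t)=1-H(t)$, on which Method I of ZFY relies.

**Definition 1.** A filter is *edge-preserving* if it leaves every half-space $\{x\in\mathbb Z^d:x\cdot\theta\le b\}$ unchanged.

Medians over symmetric windows are edge-preserving. So are weighted medians with symmetric nonnegative integer weights of odd total.

### 3.2. Null distribution and witness size

If $A$ contains each site independently with probability $t$, then $H(t)=P(0\in\Psi A)$. For one pass of the median, $H$ is a Beta distribution function. For several passes we study $H$ through the following quantity.

**Definition 2.** A *witness* for $\Psi$ is a finite set $A$ with $0\in\Psi A$. The *witness size* $w(\Psi)$ is the smallest cardinality of a witness. We write $w_T=w(\mathcal M^T)$.

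Thus $w(\Psi)$ is the fewest small $p$-values that can produce one small $p^*$-value. Equivalently, it is the size of the smallest set that $\Psi$ does not erase. The sequence $w_T$ is nondecreasing, and $w_1=(k+1)/2$.

## 4. Properties of the repeated procedure

Put
$$s(k,T)=k\min(\sqrt T,k)^{d-1}.$$
The letters $c$ and $C$ denote positive constants whose values may change from one occurrence to the next. Unless stated otherwise, they depend only on $d$ and $\kappa$. They never depend on $T$. Condition A is stated in Appendix A.

### 4.1. Conditions for lack of identification phenomenon

Theorem 4.1 identifies the witness size as the exponent of the null tail, uniformly in the number of passes. It also shows that edge preservation caps this exponent.

**Theorem 4.1.** *Let $\Psi$ be a composition of $T$ edge-preserving filters with a common regular window of size $k$, and let $w=w(\Psi)$. Then*
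$$w\le C\,s(k,T)\le Ck^d\qquad\text{and}\qquad t^w\le H(t)\le(k^Ct)^w\quad(0\le t\le1).$$
*Consequently, if $M<\infty$, then $(k^{-C}M)^w\le\Lambda\le(k^CM)^w$, and $\alpha_\infty$ is bounded away from zero uniformly in $T$.*

For medians there is a converse, which allows windows of any shape.

**Theorem 4.2.** *Assume Condition A and $1<\limsup_{t\to0+}G(t)/t<\infty$. Let $\Psi=\mathcal M^T$, where $N$ is an arbitrary window of odd size.*

I. *If the median over some lattice translate of $N$ is edge-preserving, then $\inf_T\alpha_\infty>0$.*

II. *Otherwise $\alpha_\infty\le Ce^{-cT}$, with constants depending on $N$, $G$ and $\pi_0$.*

The proof shows that case I holds exactly when $\theta\mapsto\operatorname{median}\{u\cdot\theta:u\in N\}$ is linear. For example, $N=\{(0,0),(1,0),(0,1)\}$ falls in case II. The geometric mechanism in that case is the erosion argument of Toom (1980).

### 4.2. Order of the gain from repetition

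Theorem 4.3 is the main technical result. It shows that the median attains the cap in Theorem 4.1.

**Theorem 4.3.** *Let $d\le3$. For every regular window and every $T\ge1$,*
$$c\,s(k,T)\le w_T\le C\,s(k,T).$$
*For $d\ge4$, $w_T\ge ck\min(T,k^{d-1})$. In particular, $ck^d\le\lim_Tw_T\le Ck^d$ in every dimension.*

For a fixed alternative and large $k$, the factor $k^C$ makes the lower bound on $\Lambda$ in Theorem 4.1 uninformative. The next theorem removes this factor for the median.

**Theorem 4.4.** *Assume Condition A, and let $\Psi=\mathcal M^T$ with a regular window. There are constants $c$ and $C$, depending only on $d,\kappa,G$ and $\pi_0$, for which the following hold.*

I. *If $M<\infty$, then $e^{-Cw_T}\le\alpha_\infty\le Ce^{-cw_T}$.*

II. *If $\alpha\ge Ce^{-cw_T}$, then as $n\to\infty$,*
$$\mathrm{FDP}\le\alpha+o_P(1)\qquad\text{and}\qquad\text{sensitivity}\ge1-Ce^{-cw_T}-o_P(1).$$

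*For $d\le3$, both statements hold with $s(k,T)$ in place of $w_T$.*

Thus the exponent is of order $k\min(\sqrt T,k)$ for 2D images and $k\min(T,k^2)$ for 3D images. In one dimension, repetition does not change its order.

### 4.3. Comparison with other filters

ZFY mention edge-preserving smoothers as possible replacements for the median. The next result limits what can be gained within the class of Section 3.1, even if the filter changes from pass to pass.

**Theorem 4.5.** *Assume Condition A and let $\varepsilon>0$. There is a constant $C$, depending only on $\varepsilon,d,\kappa,G$ and $\pi_0$, such that for every $\Psi$ as in Theorem 4.1 and every $\alpha\le e^{-Cs(k,T)}$, the sensitivity is at most $\varepsilon+o_P(1)$.*

Together with part II of Theorem 4.4, this shows that the repeated median has the optimal order of exponent for $d\le3$. Neither statement requires $M<\infty$, so the comparison also covers Gaussian shifts.

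### 4.4. An illustrative example

In the shifted exponential model of ZFY (their Section 4.3), $G(t)=\min(Mt,1)$, where $\log M$ is the signal strength. Fix a regular window. By (2.2) and Theorem 4.1, $\alpha_\infty$ equals $M^{-w_T}$ up to factors that are bounded uniformly in $M$ and $T$. Table 1 gives the resulting orders, which are verified in Appendix D.

**Table 1.** Order of $\alpha_\infty$ as a function of $M$

| Window | No filter | One pass | All sufficiently large $T$ |
|---|---|---|---|
| 2D, five-point cross | $M^{-1}$ | $M^{-3}$ | $M^{-4}$ |
| 2D, $3\times3$ square | $M^{-1}$ | $M^{-5}$ | $M^{-12}$ |
| 3D, seven-point cross | $M^{-1}$ | $M^{-4}$ | $M^{-8}$ |

For the five-point cross, the final order is already reached at the second pass.

## 5. Discussion

The exponent $s(k,T)$ is a surface area rather than a volume. In dimensions two and three, the largest ball erased by $T$ passes has radius of order $\ell=m\min(\sqrt T,k)$; see the remark in Appendix B. The exponent is of order $m\ell^{d-1}$. The reason is that a hollow shell of small $p$-values, a few windows thick, survives as long as the solid body that it encloses. A single median of radius $\ell$ works at a comparable resolution and has an exponent of order $\ell^d$. For reducing the LIP at a given resolution, one wide pass is therefore better than many narrow ones.

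The saturation at $T$ of order $k^2$ is a lattice effect. A window of $k$ points resolves a typical direction to within an angle of order $1/k$, and does not detect weaker curvature.

The results have three limitations. First, as in the LIP theorems of ZFY, the $p$-values are independent and $n\to\infty$ with the filter held fixed. In an image of moderate size, errors near the boundary of the signal can dominate the very small levels obtained here. Second, we have not determined the constants in the exponents. Third, for $d\ge4$ our bounds do not match when $1\ll T\ll k^{d-1}$.

## Appendix A: Proofs of Theorems 4.1 and 4.2

**Condition A.**

- **A1.** The $p$-values are independent and are uniform on $\mathcal V_0$. On $\mathcal V_1$ they have a continuous distribution function $G$ with $G(0)=0$ and $G(1/2)>1/2$.
- **A2.** $|\mathcal V_0|/n\to\pi_0\in(0,1)$. For each fixed $R$, all but $o(n)$ sites of $\mathcal V$ have their lattice neighborhood of radius $R$ contained in $\mathcal V_0$ or contained in $\mathcal V_1$.
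- **A3.** $\Psi$ and $\lambda\in(0,1/2]$ do not depend on $n$, and $\sup_t|\widehat H(t)-H(t)|=o_P(1)$.

### A.1. Proof of Theorem 4.1

Put $r=\kappa m$ and $N_\theta=\{u\in N:u\cdot\theta\le0\}$. Comparison with a half-space whose boundary passes through $v$ shows that every edge-preserving $\Phi$ satisfies
$$v+N_\theta\subseteq A\ \text{ for some }\theta\in\mathbb R^d\quad\Longrightarrow\quad v\in\Phi A. \tag{A.1}$$
Let $N^+$ contain one vector from each pair $\pm u$ in $N\setminus\{0\}$, and define
$$K_N=\Big\{\sum_{u\in N^+}a_uu:\ -1\le a_u\le1\Big\}\subseteq B(kr/2),\qquad Z=K_N\cap\mathbb Z^d.$$

**Lemma 1.** *Every edge-preserving $\Phi$ with window $N$ satisfies $\Phi Z\supseteq Z$. Moreover, $0\in\Psi\{B(r\sqrt T)\cap\mathbb Z^d\}$.*

*Proof.* For $v\in Z$, choose the representation $v=\sum a_uu$ with $|a_u|\le 1$ that minimizes $\sum a_u^2/2$. The constraints are linear, so there is a Lagrange multiplier $\theta$ for which each $a_u$ is $u\cdot\theta$ truncated to $[-1,1]$. If $u\cdot\theta\le0$, we may increase $a_u$ by one. If $u\cdot\theta\ge0$, we may decrease it by one. Hence $v+N_\theta\subseteq Z$, and (A.1) applies.

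Next, if $\|v\|^2\le jr^2$ and $u\in N_v$, then $\|v+u\|^2\le(j+1)r^2$. By (A.1), one pass maps $B(r\sqrt{j+1})\cap\mathbb Z^d$ to a superset of $B(r\sqrt j)\cap\mathbb Z^d$. The second claim follows by induction. ∎

For any set $X$, write $X_j=\Phi_j\cdots\Phi_1X$ and $X_0=X$.

**Lemma 2.** *If $X$ is finite and $X_T\ne\emptyset$, then the shell $A=(X+N+N)\setminus X$ satisfies $A_T\ne\emptyset$.*

*Proof.* Let $Y=X+N+N$. Monotonicity and translation invariance give $Y_j\supseteq X_j+N+N$. We show by induction that $A_j\supseteq Y_j\setminus X_j$. Take $v\in Y_{j+1}\setminus X_{j+1}$.

If $v+N$ misses $X_j$, then $A_j$ contains $Y_j\cap(v+N)$, and so $v\in A_{j+1}$.

Otherwise $v+N\subseteq Y_j$, so $A_j$ contains $X_j^c\cap(v+N)$. Self-duality gives $v\in\Phi_{j+1}(X_j^c)$, and again $v\in A_{j+1}$.

Finally, $X_T$ is finite and nonempty, so it is a proper subset of $X_T+N+N\subseteq Y_T$. ∎

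Apply Lemma 2 to $X=K\cap\mathbb Z^d$, where $K=B(r\sqrt T)$ if $T\le k^2$ and $K=K_N$ otherwise. In both cases $X_T\neq\emptyset$ by Lemma 1, and $K$ is a convex subset of $B(R)$ with $R=r\min(\sqrt T,k)$. The unit cubes centered at the points of the shell lie within distance $2r+\sqrt d$ of $\partial K$. Surface area is monotone on convex bodies, so their total volume is at most $CrR^{d-1}$. This proves $w\le Cs(k,T)$.

We turn to the bounds on $H$. Put $D=(k+2)r$. Join two points of a set when they are at most $D$ apart, and call the resulting components its *clusters*.

**Lemma 3.** *If $0\in\Psi A$, then some cluster $S$ of $A$ meets $B(D)$ and satisfies $0\in\Psi S$.*

*Proof.* By Lemma 1 and self-duality, a translate of $Z$ that misses a set also misses its image. Hence $S_j\subseteq S+Z$ for every set $S$ and every $j$. The iterates of different clusters therefore stay more than $2r$ apart, and no translate of the window meets two of them. By induction, $A_j$ is the union of the sets $S_j$ over the clusters $S$. Finally, $0\in S_T\subseteq S+Z$ forces $S$ to meet $B(D)$. ∎

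Call a set $X$ *linked* if $X\cup\{0\}$ is connected by steps of length at most $D+4r$. A linked set with at least $j$ points contains a linked set with exactly $j$ points. For such a set $X$, traversing a spanning tree represents $X\cup\{0\}$ as the range of a walk of $2j$ steps from the origin. Hence
$$\text{the number of linked sets of size } j\text{ is at most }2(2D+8r+1)^{2dj}\le k^{Cj}. \tag{A.2}$$

The cluster in Lemma 3 is linked and has at least $w$ points, so (A.2) gives $H(t)\le k^{Cw}t^w$. A single smallest witness gives $H(t)\ge t^w$. The statements on $\Lambda$ and $\alpha_\infty$ now follow from (2.2). ∎

### A.2. Proof of Theorem 4.2

*Part I.* Translating the window does not change $H$. Any filter can also be regarded as having a large lattice ball as its window. Since $M<\infty$, Theorem 4.1 applies.

*Part II.* Let $\mu(\theta)=\operatorname{median}\{u\cdot\theta:u\in N\}$. Then
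$$\mathcal M\{x:x\cdot\theta\le b\}=\{x:x\cdot\theta\le b-\mu(\theta)\}, \tag{A.3}$$
and $\mu(a\theta)=a\mu(\theta)$ for all real $a$. In particular, $\mathcal M$ is edge-preserving if and only if $\mu\equiv0$.

Suppose that $\mu$ were additive, so that $\mu(\theta)=z\cdot\theta$ for some $z\in\mathbb R^d$. The polynomial $\prod_{u\in N}\{(u-z)\cdot\theta\}$ would vanish identically. Then $z\in N$, and the median over $N-z$ would be edge-preserving, contrary to assumption. So $\mu$ is not additive. Since it is odd, there are $\theta_1,\theta_2,\theta_3$ with
$$\theta_1+\theta_2+\theta_3=0\qquad\text{and}\qquad\delta=\sum_i\mu(\theta_i)>0.$$

For finite nonempty $X$, let $\sigma(X)=\sum_i\max_{x\in X}x\cdot\theta_i$. This quantity is nonnegative and translation invariant. By (A.3), $\sigma(\mathcal MX)\le\sigma(X)-\delta$ whenever $\mathcal MX\ne\emptyset$.

Choose $r$ with $N\subseteq B(r)$, and put $b=2r\sum_i\|\theta_i\|\ge\delta$. Suppose that a translate of $N$ contains points $x\in X$ and $x'\in X'$. Measuring the maxima over $X$ from $x$, and those over $X'$ from $x'$, gives
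$$\sigma(X\cup X')\le\sigma(X)+\sigma(X')+b. \tag{A.4}$$

Let $\varphi(A)$ be the minimum of $\sum_X\{\sigma(X)+b\}$ over partitions of $A$ into parts $X$, with $\varphi(\emptyset)=0$. The partition into singletons gives $\varphi(A)\le b|A|$.

Take an optimal partition with the fewest parts. By (A.4), no translate of $N$ meets two parts, so the nonempty sets $\mathcal MX$ partition $\mathcal MA$. Each term of the sum decreases by at least $\delta$, whether or not its part disappears. Thus $\varphi(\mathcal MA)\le\varphi(A)-\delta$ for $A\ne\emptyset$, and so $w_T\ge\delta T/b$.

Finally, $H$ is a polynomial whose lowest-order term is a positive multiple of $t^{w_T}$. Hence $\Lambda\ge\{\limsup_{t\to0+}G(t)/t\}^{w_T}$, and (2.2) completes the proof. ∎

## Appendix B: Proof of Theorem 4.3

The upper bound is part of Theorem 4.1. For $d=1$, the lower bound follows from $w_T\ge w_1$. We therefore assume $d\ge2$.

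The proof is a lattice analogue of the bound on the extinction time of mean curvature flow by surface area [Evans and Spruck (1992)]. As in the classical proof of Willmore's inequality, we locate curvature on the convex hull.

### B.1. An energy

We use the Lyapunov function of Goles, Fogelman-Soulié and Pellegrin (1985); compare Esedoğlu and Otto (2015). For finite sets $X$ and $Y$, put
$$E(X,Y)=\sum_{x\in X}|(x+N)\setminus Y|+\sum_{y\in Y}|(y+N)\setminus X|,\qquad h_Y(x)=k-2|(x+N)\cap Y|.$$
The integer $h_Y(x)$ is odd, and $\mathcal MY=\{h_Y<0\}$. Since $N=-N$,
$$E(X,Y)=k|Y|+\sum_{x\in X}h_Y(x),$$
so $\mathcal MY$ minimizes $E(\cdot,Y)$.

For finite $A$, let $A_j=\mathcal M^jA$ and $E_j=E(A_j,A_{j+1})$. The last identity and the symmetry of $E$ give
$$E_0\le k|A|-|A_1| \tag{B.1}$$
and
$$E_j-E_{j+1}=\sum_{x\in A_j\triangle A_{j+2}}|h_{A_{j+1}}(x)|\ \ge\ \sum_{x\in A_j}\{h_{A_{j+1}}(x)\}_+. \tag{B.2}$$

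### B.2. Lattice points in thin slabs

We need to count lattice points in slabs much thinner than the lattice spacing. Duality arguments of the following kind were used for lattice convex hulls by Bárány and Larman (1998).

**Lemma 4.** *For each $\eta\in(0,1)$ there are $L$ and $m_0$ such that, for $m\ge m_0$, there is a set $\Theta$ of unit vectors, of normalized measure at least $1/2$, with the following properties. No $\theta\in\Theta$ is orthogonal to a nonzero lattice vector. For each $\theta\in\Theta$ there is a measurable set $F_\theta$, whose lattice translates partition $\mathbb R^d$, such that*
$$\|f\|\le\eta m\quad\text{and}\quad|f\cdot\theta|\le Lm^{1-d}\qquad\text{for all }f\in F_\theta.$$

*Proof.* Put $a=\eta m$ and $b=Lm^{1-d}$, and take $m_0$ so large that $b\le a$. Consider the centered ellipsoid with semi-axis $b$ along $\theta$ and semi-axes $a$ orthogonal to $\theta$. If its lattice translates cover $\mathbb R^d$, it contains a suitable $F_\theta$.

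Otherwise we use the transference theorem of Banaszczyk (1993): the covering radius of a lattice in $\mathbb R^d$, multiplied by the length of the shortest nonzero vector of its dual, is at most $d/2$. After mapping the ellipsoid to the unit ball, this yields $z\in\mathbb Z^d\setminus\{0\}$ with
$$a^2\|z-(z\cdot\theta)\theta\|^2+b^2(z\cdot\theta)^2\le d^2.$$
Thus $\|z\|\le d/b$, and the sine of the angle between $z$ and $\theta$ is at most $d/(a\|z\|)$. The measure of all such $\theta$ is at most
$$C\sum_{0<\|z\|\le d/b}(a\|z\|)^{1-d}\le\frac{Ca^{1-d}}{b}=\frac{C\eta^{1-d}}{L}.$$
Choose $L$ to make this at most $1/2$. Finally, discard the null set of directions orthogonal to a nonzero lattice vector. ∎

The lemma is used through the identity $|S|=\operatorname{vol}(S+F_\theta)$ for finite $S\subset\mathbb Z^d$.

### B.3. The energy lost in one pass

**Lemma 5.** *There are constants $c_0$ and $m_0$ such that the following holds for $m\ge m_0$. Let $X$ be finite, let $Y=\mathcal MX\ne\emptyset$, and suppose that $P=E(X,Y)/k^2\le c_0k^{d-1}$. Then*
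$$\sum_{x\in X}\{h_Y(x)\}_+\ge\begin{cases}ck^2/P,&d=2,\\ ck^2,&d\ge3.\end{cases}$$

*Proof.* Let $\eta\le1/8$ be a small constant, to be chosen in Step 3 in terms of $d$ and $\kappa$. Take $L$, $m_0$ and $\Theta$ from Lemma 4. For $\theta\in\Theta$, let $v(\theta)$ be the unique maximizer of $y\cdot\theta$ over $Y$. Partition $\mathbb R^d$ into cubes $Q$ of diameter $\eta m$, and put
$$\Theta_Q=\{\theta\in\Theta:v(\theta)\in Q\}.$$
Let $J$ be the number of cubes with $\Theta_Q\ne\emptyset$, and for these cubes let $b_Q=\operatorname{diam}\Theta_Q$. Each point lies within distance $\kappa m$ of at most $C$ cubes, where $C$ may depend on $\eta$.

*Step 1: the number of cubes.* Let $v=v(\theta)$, and order the elements of $N$ by their inner products with $\theta$. If $u'$ precedes $u$, then $v+u-u'\notin Y$. Hence, if $u$ has $i$ predecessors, then $|(v+u+N)\setminus Y|\ge i$.

Since $v\in\mathcal MX$, the set $X$ contains at least $(k+1)/2$ points of $v+N$. Therefore
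$$\sum_{x\in X\cap(v+N)}|(x+N)\setminus Y|\ge0+1+\dots+\frac{k-1}2=\frac{k^2-1}8.$$
Summing over one such $v$ from each of the $J$ cubes gives $J\le CP$.

*Step 2: wide cubes.* Call $Q$ *wide* if $b_Q\ge2Lm^{-d}/\eta$. The measure of $\Theta_Q$ is at most $Cb_Q^{d-1}$. The cubes that are not wide therefore account for measure at most $CPk^{1-d}$, which is at most $1/4$ if $c_0$ is small. Thus
$$\sum_{Q\text{ wide}}b_Q^{d-1}\ge c. \tag{B.3}$$

*Step 3: the loss near a wide cube.* Let $Q$ be wide. Choose $\theta,\theta'\in\Theta_Q$ with $\beta=\|\theta-\theta'\|\ge b_Q/2$. Put $v=v(\theta)$, $v'=v(\theta')$ and $\epsilon=\eta\beta m$. Then $Lm^{1-d}\le\epsilon\le m/4$.

Since $(v'-v)\cdot\theta\le0$ and $\|v'-v\|\le\eta m$, we have $(v'-v)\cdot\theta'\le\epsilon$. Hence
$$(y-v)\cdot\phi\le\epsilon\qquad\text{for all }y\in Y\text{ and }\phi\in\{\theta,\theta'\}. \tag{B.4}$$
Define
$$U=\{u\in N:\max(u\cdot\theta,\ u\cdot\theta')>3\epsilon\}.$$

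We first bound $h_Y$ from below on $v+U$. Let $u\in U$, and choose $\phi\in\{\theta,\theta'\}$ with $u\cdot\phi>3\epsilon$. By (B.4), $v+u+u'\in Y$ implies $u'\cdot\phi<-2\epsilon$. The symmetry of $N$ then gives
$$
h_Y(v+u)\ge|\{u'\in N:|u'\cdot\phi|\le2\epsilon\}|
\ge\operatorname{vol}\{y\in B(m/2):|y\cdot\phi|\le\epsilon\}\ge c\eta\beta m^d. \tag{B.5}
$$
For the middle inequality, write $y=u'+f$ with $u'\in\mathbb Z^d$ and $f\in F_\phi$. Then $\|u'\|\le m$, so $u'\in N$, and $|u'\cdot\phi|\le2\epsilon$.

We next bound $|U|$ from below. The set $U$ contains the disjoint sets
$$U_1=\{u\in N:u\cdot\theta>3\epsilon\},\qquad U_2=\{u\in N:u\cdot\theta\le0,\ u\cdot\theta'>3\epsilon\}.$$
Every $f\in F_\theta$ satisfies $|f\cdot\theta|\le\epsilon$ and $|f\cdot\theta'|\le2\epsilon$. Comparing counts with volumes as before,
$$
k-2|U_1|=|\{u\in N:|u\cdot\theta|\le3\epsilon\}|\le\operatorname{vol}\{y\in B(\kappa m+m):|y\cdot\theta|\le4\epsilon\}\le C\epsilon m^{d-1}
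$$
and
$$
|U_2|\ge\operatorname{vol}\{y\in B(m/2):y\cdot\theta\le-\epsilon,\ y\cdot\theta'>5\epsilon\}\ge c\beta m^d-C\epsilon m^{d-1}.
$$
The last inequality holds because the wedge $\{y\cdot\theta\le0<y\cdot\theta'\}$ has angle at least $\beta$, and we have removed from it two slabs of width at most $5\epsilon$.

The constants in these two displays do not depend on $\eta$, and $\epsilon m^{d-1}=\eta\beta m^d$. We can therefore fix $\eta$ so small that $|U|\ge k/2+c\beta k$.

Now $X$ contains more than $k/2$ points of $v+N$, so it contains at least $c\beta k$ points of $v+U$. By (B.5),
$$\sum_{x\in X\cap(v+N)}\{h_Y(x)\}_+\ge c\,b_Q^2k^2.$$

*Step 4: summation.* Summing over the wide cubes gives
$$\sum_{x\in X}\{h_Y(x)\}_+\ge ck^2\sum_{Q\text{ wide}}b_Q^2.$$
If $d\ge3$, the last sum is at least $c$, by (B.3) and $b_Q\le2$. If $d=2$, it is at least $c/J\ge c/P$, by (B.3), the Cauchy–Schwarz inequality and Step 1. ∎

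### B.4. Completion of the proof

If $m<m_0$, then $k$ is bounded and $w_T\ge1$ suffices. Otherwise, let $A$ be any finite set with $A_T\ne\emptyset$, and put $P_j=E_j/k^2$. By (B.2), $P_j$ is nonincreasing.

If $P_0\le c_0k^{d-1}$, then Lemma 5 applies to $(A_j,A_{j+1})$ for every $j<T$. Summing (B.2) gives $P_0\ge cT/P_0$ for $d=2$, and $P_0\ge cT$ for $d\ge3$. In all cases, therefore,
$$
\frac{E_0}{k^2}\ge\begin{cases}c\min(\sqrt T,k),&d=2,\\ c\min(T,k^{d-1}),&d\ge3.\end{cases} \tag{B.6}
$$
By (B.1), $|A|\ge E_0/k$. This proves the theorem. ∎

**Remark.** For a lattice ball $A$ of radius $R\ge r$, we have $E_0\le E(A,A)\le CkrR^{d-1}$. Also, any set of fewer than $k/2$ points is erased in one pass. Hence for $d=2,3$, (B.6) shows that $T$ passes erase the ball of radius $cm\min(\sqrt T,k)$. By Lemma 1, they do not erase the ball of radius $r\min(\sqrt T,k)$.

## Appendix C: Proofs of Theorems 4.4 and 4.5

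We first verify (2.1). The value $p^*(v)$ depends only on the $p$-values within a fixed distance of $v$. By A2, apart from $o(n)$ sites, it has distribution function $H$ on $\mathcal V_0$ and $H\circ G$ on $\mathcal V_1$. Chebyshev's inequality gives convergence in probability of the two empirical distribution functions. The convergence is uniform because the limits are continuous.

It follows that, for each $\delta>0$, uniformly in $t\in[\delta,1]$,
$$\widehat{\mathrm{FDR}}_L(t)=\widehat{\mathrm{FDR}}{}_L^\infty(t)+o_P(1),\qquad \mathrm{FDP}(t)\le\widehat{\mathrm{FDR}}{}_L^\infty(t)+o_P(1), \tag{C.1}$$
and that the sensitivity equals $H(G(\hat t))+o_P(1)$. In particular, if $\alpha<\alpha_\infty$, then $\hat t$ and the sensitivity tend to zero in probability.

### C.1. Proof of Theorem 4.4

Write $w=w_T$ and $\rho(t)=2\sqrt{t(1-t)}$. The idea is to count clusters after the first pass. Each well-separated point then has probability exponentially small in $k$, which absorbs the factor $k^C$ in (A.2).

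**Lemma 6.** *There are constants $C_1$ and $C_2$ with the following property. If $A$ contains each site independently with probability $t\le1/2$, then for every integer $j\ge1$,*
$$P\{0\in\mathcal M^TA,\text{ and }A\text{ contains no witness of size}\le C_1k(j-1)\}\le\{k^{C_2}\rho(t)^k\}^j.$$

*Proof.* Suppose that $0\in\mathcal M^TA$. By Lemma 3, some cluster $S$ of $\mathcal MA$ meets $B(D)$ and satisfies $0\in\mathcal M^{T-1}S$; for $T=1$, take the cluster of the origin. Let $X$ be a maximal subset of $S$ whose points are more than $2r$ apart. Every point of $S$ is within $2r$ of $X$, so $X$ is linked.

The set $A'=A\cap(S+N)$ satisfies $\mathcal MA'\supseteq S$, and hence $0\in\mathcal M^TA'$. Moreover,
$$|A'|\le|X|\,|B(3r)\cap\mathbb Z^d|\le C_1k|X|.$$
On the event in the lemma, it follows that $|X|\ge j$. So $\mathcal MA$ contains a linked set of $j$ points with disjoint windows.

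For a fixed set of this kind, the $j$ events $x\in\mathcal MA$ are independent. By Chernoff's bound, each has probability at most $\rho(t)^k$. Now apply (A.2). ∎

Take $j=\lceil w/(C_1k)\rceil$. No witness has size at most $C_1k(j-1)$, so Lemma 6 bounds $H(t)$ itself. For fixed $t<1/2$ and large $k$, we have $k^{C_2}\rho(t)^k\le\rho(t)^{k/2}$. For the remaining values of $k$, the size $w\le Ck^d$ is bounded. Therefore
$$H(t)\le C_te^{-c_tw}\qquad\text{for each fixed }t<1/2. \tag{C.2}$$

By A1, there is a $\tau$ with $0<\tau<1/2<G(\tau)$. Since $H(G(\tau))\ge1/2$,
$$\widehat{\mathrm{FDR}}{}_L^\infty(\tau)\le4H(\tau)/\pi_1\le Ce^{-cw}. \tag{C.3}$$

*Part I.* The upper bound is (C.3). For the lower bound, by (2.2), it suffices to show that $\Lambda\le e^{Cw}$. Put $t_0=\min\{(4M)^{-2},e^{-8C_2}\}$. If $t\ge t_0$, then $H(G(t))/H(t)\le t_0^{-w}$.

Now let $t<t_0$. Then $Mt\le1/2$, $\rho(Mt)\le t^{1/4}$ and $k^{C_2}\le t^{-k/8}$. Let $A$ have density $Mt$, and apply Lemma 6 with $j=\lceil8w/k\rceil$. This gives
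$$H(Mt)\le P(A\text{ contains a witness of size}\le8C_1w)+t^w.$$
Retain each point of $A$ independently with probability $1/M$. The resulting set has density $t$, and a given witness of size at most $8C_1w$ is retained with probability at least $M^{-8C_1w}$. The probability in the last display is therefore at most $M^{8C_1w}H(t)$. Since $t^w\le H(t)$,
$$H(G(t))\le H(Mt)\le(M^{8C_1w}+1)H(t).$$
Thus $\Lambda\le e^{Cw}$.

*Part II.* After enlarging $C$, the assumption on $\alpha$ and (C.3) give $\alpha>\widehat{\mathrm{FDR}}{}_L^\infty(\tau)$. By (C.1), $\hat t\ge\tau$ with probability tending to one. Up to $o_P(1)$, the sensitivity is then at least
$$H(G(\tau))=1-H(1-G(\tau))\ge1-Ce^{-cw},$$
where we used (C.2) again.

By (C.1) and the continuity of the limit, $\widehat{\mathrm{FDR}}{}_L^\infty(\hat t)\le\alpha+o_P(1)$. The second relation in (C.1) gives the bound on the FDP. The last sentence of the theorem follows from Theorem 4.3. ∎

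### C.2. Proof of Theorem 4.5

Fix an integer $q\ge\max(2,1/\varepsilon)$, and color the sites independently and uniformly with $q$ colors. By monotonicity and self-duality, at most one color class $A$ satisfies $0\in\Psi A$. Hence $H(1/q)\le1/q$.

Choose $\tau_0>0$ with $G(\tau_0)\le1/q$. For all $t\ge\tau_0$, (2.1) and Theorem 4.1 give
$$\widehat{\mathrm{FDR}}{}_L^\infty(t)\ge\pi_0H(\tau_0)\ge\pi_0\tau_0^{w(\Psi)}>e^{-Cs(k,T)},$$
provided $C$ is large enough. By (C.1), $\hat t\le\tau_0$ with probability tending to one. The sensitivity is then at most $H(G(\tau_0))+o_P(1)\le\varepsilon+o_P(1)$. ∎

## Appendix D: Witness sizes in Table 1

The one-pass entries follow from $w_1=(k+1)/2$. The limiting values 4 and 12 in two dimensions are due to Gärtner and Zehmakan (2017, Section 3.2). They exhibit persistent sets of these sizes, and show that any smaller set is erased in a bounded number of steps.

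Two distinct five-point crosses share at most two sites. One pass therefore maps three points to at most one point, which gives $w_2=4$.

For completeness, we show that $w_T=2^d$ for the cross with $k=2d+1$ points whenever $T\ge k2^d$. Lemma 3 of Zehmakan (2019) is the corresponding statement for a closely related rule.

The cube $\{0,1\}^d$ is fixed by $\mathcal M$, so $w_T\le2^d$. Let $A$ be a smallest witness. By (B.1) and (B.2), the integers $E_0\ge\dots\ge E_T$ lie in $[0,k2^d)$. Hence $E_j=E_{j+1}$ for some $j<T$, and then $A_{j+2}=A_j$ by (B.2). It follows that all iterates of $A$ are nonempty. In particular $|A_1|\ge w_T$, and (B.1) gives $E_0\le2d\,w_T$.

Since half-spaces are fixed, the convex hulls of the iterates are nested. So $A_j$ and $A_{j+1}$ have the same hull. For a generic $\theta$, the maximizer $v$ of $x\cdot\theta$ on this hull belongs to both sets. Its $d$ neighbors $v+u$ with $u\cdot\theta>0$ belong to neither set. Its other $d$ neighbors belong to $A_j$, because $v\in\mathcal MA_j$.

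Different orthants of $\theta$ therefore give different points $v$, and each of these $2^d$ points contributes at least $2d$ to $E_j$. Thus $2d\,2^d\le E_j\le E_0\le2d\,w_T$, which proves the claim. ∎
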